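# Simulating Auctions by Bisection and Random Audits: Optimal Regret with Vanishing Gains from Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher sends each of $T$ impressions to one ad exchange with an asking price, without knowing which exchanges are myopic and which are strategic. Nazerzadeh, Paes Leme, Rostamizadeh and Syed obtained regret $\widetilde O(T^{2/3})$ against the second-best exchange, at an $\widetilde O(T^{-1/6})$-equilibrium in which strategic exchanges accept every price up to their mean value. They asked which combinations of regret and incentives are possible. We obtain the same regret, which is optimal, and make the same strategies an $\widetilde O(T^{-4/3})$-equilibrium. The total gain from deviating thus falls from $\widetilde O(T^{5/6})$ to $o(1)$. When the strategic means are at least $T^{-1/2}$, we determine the whole trade-off for these strategies: up to logarithmic factors, an $\epsilon$-equilibrium with sublinear regret $R$ is possible exactly when $R\ge T^{2/3}$ and $\epsilon\ge 1/(RT)$.

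## 1 Introduction

A publisher who works with several ad exchanges usually cannot make them bid against each other. Each impression goes to a single exchange with a price attached, and the only feedback is whether it sold. The publisher can learn from this feedback, but an exchange that expects to be learned from has reasons to distort its answers. It may refuse good offers to lower future prices, or take bad ones to attract more inventory.

Nazerzadeh, Paes Leme, Rostamizadeh and Syed [14] introduced this problem and gave two algorithms for it. The one with lower regret has the weaker incentive guarantee. They posed the problem of characterizing the pairs $(\alpha,\beta)$ for which regret $T^\alpha$ is compatible with a $T^{\beta-1}$-equilibrium, that is, with a total gain of $T^\beta$ from deviating.

**Our Model & Results** We keep the model and benchmark of [14]. We also keep its *aggressive strategy*, under which a strategic buyer accepts exactly the prices that do not exceed his mean value. Our algorithm, *Audited Bisection*, compares with the earlier ones as follows. The number of buyers is fixed and logarithmic factors are omitted.

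| Algorithm | Regret | Total gain from deviating |
|---|---|---|
| Consistent Second Price Histogram [14] | $T^{3/4}$ | $T^{3/4}$ |
| Second UCB Auction [14] | $T^{2/3}$ | $T^{5/6}$ |
| Audited Bisection, any buyer | $T^{2/3}$ | $T^{-1/3}$ |
| Audited Bisection, buyer with mean at least $T^{-1/2}$ | $T^{2/3}$ | $T^{-2/3}$ |

Our bounds hold in equilibrium, whatever the deviating buyer observes about the past. They also hold against arbitrary rivals who see only their own dealings with the seller.

Both entries in the last row are optimal (Section 4). In particular, for all $\beta\ge -1/3$, which includes the range considered in [14], the pair $(\alpha,\beta)$ is attainable if and only if $\alpha\ge 2/3$.

The main difficulty is to find the second price. Estimating a myopic runner-up's revenue to accuracy $1/k$ on a price grid takes about $k^3$ offers. For $k=T^{1/3}$ this is the entire horizon, and a strategic loser could collect those offers by posing as myopic. We therefore compare buyers only until the winner is clear. The estimate is then refined in an *audit* of random depth, which reaches full accuracy with probability $1/k$. An importance-weighted rebate makes the winner's expected payment exact.

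A random rebate would tempt a buyer to overbid and then leave if the rebate is small. A *deposit*, collected before the audit, removes this option. Finally, every answer of a buyer decides whether he receives a large batch of impressions at the quoted price. Lying can then pay only when the price is extremely close to his mean, which is unlikely on a randomly shifted grid.

**Related Work** The closest work is [14], and our stopping rules play the role of its consistency checks. We know of no later improvement in its model. Braverman, Mao, Schneider and Weinberg [6] obtain the second-highest mean in dominant strategies when arms choose how much of their reward to pass on. Ben Yahmed, Calauzènes and Perchet [5] obtain regret $\widetilde O(\sqrt T)$ in a variant of that model; see also [9]. There, an arm reports real numbers and an honest arm delivers its whole reward, so there is no demand curve to learn. Chen, Feng and Zhao [7] prove a regret–incentive trade-off for a class of procurement mechanisms with explicit bids. Other work treats impatient buyers [3, 8], or constant-factor revenue guarantees under heterogeneous behavior [1, 2].

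Several of our ingredients are borrowed. Binary search for a second price is the bisection auction of Grigorieva et al. [10], and our payments follow Myerson's formula [13]. Random rebates that are correct in expectation come from Babaioff, Kleinberg and Slivkins [4], and the multilevel estimator follows Rhee and Glynn [15]. Bonus rounds that implement a scoring rule and are forfeited on defection appear in [6]. Collecting payments early is familiar from dynamic auctions [12]. The $T^{2/3}$ lower bound is due to Kleinberg and Leighton [11].

## 2 Preliminaries

There are $n\ge2$ buyers and $T$ rounds. Buyer $b$'s values are independent draws from a distribution on $[0,1]$ with mean $\mu_b$, independent of the other buyers' values. The seller does not know the distributions. In each round she offers the impression to one buyer at a price in $[0,1]$, or leaves it unsold. The buyer sees his value $v$ and accepts or rejects. A sale at price $p$ gives her revenue $p$ and gives him utility $v-p$.

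### 2.1 Buyer strategies, equilibria and $\epsilon$-dominance

**Definition 1 (Buyers).** A *myopic* buyer accepts when $p\le v$. A *strategic* buyer knows his distribution and cares about his expected total utility. His *aggressive strategy* is to accept when $p\le\mu_b$. The seller does not know the buyers' types.

**Definition 2 ($\epsilon$-equilibrium).** A profile is an *$\epsilon$-equilibrium* if no strategic buyer can raise his expected total utility by more than $\epsilon T$ by deviating. The deviation may depend on the instance, his current value and the entire past.

Dominance needs some limit on what rivals observe, since a rival who watches $b$ could reward a deviation by withdrawing. Call a strategy *private* if it depends only on the sequence of prices offered to that buyer, his values at those offers, and his own randomness. In particular, it does not use the seller's round counter.

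**Definition 3 ($\epsilon$-dominance).** A strategy is *$\epsilon$-dominant* if, against all private strategies of the rivals, no deviation as in Definition 2 gains more than $\epsilon T$.

Myopic and aggressive play are private. So if the aggressive strategy is $\epsilon$-dominant for every strategic buyer, the aggressive profile is an $\epsilon$-equilibrium.

### 2.2 Revenue Benchmark

Let $\bar\rho_b=\max_p p\Pr[v\ge p]$ for a myopic buyer and $\bar\rho_b=\mu_b$ for a strategic buyer. Write $\bar\rho_{(2)}$ for the second largest of these numbers.

**Definition 4 (Regret).** The regret under a profile is $T\bar\rho_{(2)}$ minus the expected revenue.

### 2.3 Concentration and notation

Let $\hat q$ be the mean of $t$ independent Bernoulli($q$) variables. The Chernoff bound and the inequality $\mathrm{KL}(a\|q)\ge(\sqrt a-\sqrt q)^2$ give
$$\Pr\Big[\,|\sqrt{\hat q}-\sqrt q|>\sqrt{\Lambda/t}\,\Big]\le 2e^{-\Lambda}.\tag{1}$$
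We write $x^+=\max(x,0)$. The notation $\widetilde O$ hides powers of $\log T$ and treats $n$ as a constant.

## 3 Bisection with Random Audits

The algorithm has one parameter, $k=2^L$. Set
$$\Lambda=\lceil4\ln T\rceil,\qquad h=2k\Lambda,\qquad \delta=\frac1{80L},\qquad\delta_j=\frac{\delta}{2^j},\qquad M=100L^2,$$
$$B=\Big\lfloor\frac{T}{10nMk}\Big\rfloor,\qquad D=\frac{3T}k,\qquad F=\Big\lceil\frac{40T}k\Big\rceil .$$
We call $k$ *admissible* if $k\ge200n$ and $B\ge4Mkh$, and we assume this throughout. It implies $T\ge80nM^2\Lambda k^3$, and it allows $k$ up to order $(T/(n\log^5T))^{1/3}$.

### 3.1 Tests and scores

Draw $\xi$ uniformly from $[0,\delta)$ and let $y_0=e^\xi/k$. For $0\le j\le L$, the *level-$j$ grid* is $G_j=\{y_0e^{i\delta_j}:i=0,1,\dots\}$. The grids are nested. Each is uniformly shifted on the logarithmic scale, so for every function $f\ge0$,
$$\mathbb E_\xi\sum_{y\in G_j}f(y)\le\frac1{\delta_j}\int_{1/k}^\infty f(y)\,\frac{dy}y.\tag{2}$$
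Write $\mathrm{cell}_j(x)=i$ if $y_0e^{i\delta_j}\le x<y_0e^{(i+1)\delta_j}$, and $\mathrm{cell}_j(0)=-\infty$. Midpoints of cells are taken on the logarithmic scale.

A test asks whether a buyer can deliver revenue $y$ per round.

> **Level-$j$ test at $y$.** If $y>1$, the buyer fails without any offer. Otherwise:
>
> 1. Offer price $y$ a total of $h$ times. He passes if he accepts every offer and fails if he rejects every offer.
> 2. If the answers were mixed, make one run for each $p\in\{1/k,2/k,\dots,1\}$. The run offers $p$ up to $h2^j$ times, and stops early if its revenue after $t$ offers is below $y(t-h)$. He passes if some run makes all its offers and has average revenue $\hat r$ with $\sqrt{\hat r}\ge\sqrt y+\eta_j$, where $\eta_j=(2k2^j)^{-1/2}$. Otherwise he fails.
>
> The *certificate* of a pass is the price that achieved it: $y$ in step 1, or a successful $p$ in step 2.

Each buyer has his own *search*, which maintains a number $\ell_b$. At level $0$, he is tested at the points of $G_0$ in increasing order until he fails. Then $\ell_b$ is the last point passed, or $0$ if there is none. At level $j\ge1$, if $\ell_b>0$, he takes a level-$j$ test at $\ell_be^{\delta_j}$, and $\ell_b$ moves there if he passes.

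The *score* $z_b\in G_L\cup\{0\}$ is the value of $\ell_b$ after level $L$. The algorithm usually stops the search earlier. After level $j$ it knows $\mathrm{cell}_j(z_b)$, and $\ell_b$ is the left endpoint of that cell (or $0$).

A level-$j$ test makes at most $2kh2^j$ offers. Since $|G_j\cap(0,1]|\le57L^22^j$, a search has at most $M$ tests.

### 3.2 Shares and payments

We next define a direct mechanism on score vectors $z$. It has one part for each $j=1,\dots,L$.

Let $m_1\ge m_2$ be the two largest entries of $(\mathrm{cell}_{j-1}(z_b))_b$. The set $C_j$ of *contenders* is empty if all scores are zero. Otherwise, it consists of the top buyer alone if $m_2\le m_1-2$, and of all buyers in cells at least $m_2$ if $m_2\ge m_1-1$.

The *head* is the lowest-indexed buyer $d$ in cell $m_1$. With $\kappa=1/(5n)$, each other contender $c$ receives the share
$$s_{c,j}=\kappa\big(4+\mathrm{cell}_j(z_c)-\mathrm{cell}_j(z_d)\big)\in[\kappa,5\kappa].$$
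The head receives the rest of the unit, which is at least $5\kappa$. Non-contenders receive nothing.

Fix $z_{-b}$. For $y\in G_L$, let $K_{y,j}$ be the increase in $s_{b,j}$ when $z_b$ moves to $y$ from its predecessor in $G_L\cup\{0\}$. The payment in part $j$ is $P_{b,j}=\sum_{y\le z_b}yK_{y,j}$.

The parts have weights $\lambda_1=2/k$ and $\lambda_j=2^{j-1}/k$ for $j\ge2$. These satisfy
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_j\delta_{j-1}=\frac{(L+1)\delta}k\le\frac1{40k}.\tag{3}$$
Let $s_b$, $P_b$ and $K_y$ be the $\lambda$-weighted sums of $s_{b,j}$, $P_{b,j}$ and $K_{y,j}$. Let $\theta_b=\max(y_0,\max_{c\ne b}z_c)$.

**Lemma 1.** *For every $b$ and $j$:*

*(a) $s_{b,j}$ is nondecreasing in $z_b$.*

*(b) If $b\in C_j$ and $|C_j|\ge2$, then $K_{y,j}\ge\kappa$ at the midpoint $y$ of $b$'s level-$(j-1)$ cell. Moreover, the function $s_{b,j}(\cdot,z_{-b})$ is determined by the level-$j$ cells of the other members of $C_j$.*

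*(c) $e^{-2\delta_{j-1}}\theta_bs_{b,j}\le P_{b,j}\le e^{2\delta_{j-1}}\theta_bs_{b,j}$.*

*Proof.* If all rivals have score zero, the share jumps from $0$ to $1$ at $y_0$, and the claims hold. Otherwise, let $m$ be the highest level-$(j-1)$ cell of a rival, let $E$ be the set of rivals in it, and let $d=\min E$. With $i=\mathrm{cell}_{j-1}(z_b)$, the share $s_{b,j}$ equals:

- $0$, if $i\le m-2$, or if $i=m-1$ and $|E|\ge2$;
- $\kappa(4+\mathrm{cell}_j(z_b)-\mathrm{cell}_j(z_d))$, if $i=m-1$ and $|E|=1$, or if $i=m$ and $d<b$;
- $1-\kappa\sum_{c\in E}(4+\mathrm{cell}_j(z_c)-\mathrm{cell}_j(z_b))$, if $i=m$ and $b<d$, or if $i=m+1$;
- $1$, if $i\ge m+2$.

The second expression is at most $5\kappa$ and the third is at least $5\kappa$, which gives (a). Under the hypothesis of (b), one of the two middle cases applies and $E\subseteq C_j$, which gives (b). All jumps lie between the left endpoints of cells $m-1$ and $m+2$, and $\theta_b$ lies in cell $m$, which gives (c). □

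### 3.3 The Audited Bisection Algorithm

The audit depth $A\in\{0,\dots,L\}$ has $\Pr[A\ge i]=2^{-i}$. Deeper audits leave less time for selling. Let $N_i$ be $T\big(\frac12-\frac{25n}k-\frac{2^i}{10k}\big)$ rounded down to a multiple of $5nk^2$. Put
$$N=\mathbb E[N_A],\qquad w_i=\mathbb E[N_A\mathbf 1\{A\ge i\}]/N.$$
Admissibility gives
$$T/4\le N_i\le T/2,\qquad w_i\ge2^{-i-1},\qquad N\lambda_j\kappa\ge B2^j.\tag{4}$$

A *lot* is a sequence of offers to one buyer at one price. Let $\sigma_b=s_b+1/k$. Shares are multiples of $1/(5nk)$, and $N$ and all $N_i$ are multiples of $5nk$, so the lot sizes below are integers.

> **Audited Bisection**
>
> 1. **Bidding.** Run level $0$ of every search. For $j=1,\dots,L$, as long as $|C_j|\ge2$, run level $j$ for the members of $C_j$. If some $C_j$ is a singleton, its member is the *leader*. Let $q_b$ be the value of $\ell_b$ at the end of this phase. A buyer is *irregular* if one of his tests in this phase reached step 2, and *regular* otherwise.
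> 2. **Deposit.** If there is a regular leader $b$, offer him a lot of size $\sigma_bN$ at price $p'$.
> 3. **Audit.** Draw $A$. Continue every search that has not reached level $A$ up to that level.
> 4. **Sale.**
>    - Offer a regular leader $b$ a lot of size $\sigma_bN_A$ at price $p''$, unless his deposit lot was cut off.
>    - Offer every other regular buyer $b$ a lot of size $\sigma_b(N+N_A)$ at price $P_b/\sigma_b$.
>    - Offer every irregular buyer $b$ with $q_b>0$ a lot at the certificate price of $q_b$. Its size is $s_b(N+N_A)$ minus the number of offers he received at levels $j\ge1$ of the bidding.
> 5. **Settlement.** Do the following for every buyer $b$ who has never given mixed answers in step 1 of a test and has never rejected an offer in a lot. Let $H=\{y\in G_A:y\le\ell_b\}$, and suppose he bought $X$ impressions for a total of $\Pi$ in his tests. Offer him a lot of size $B|H|$ whose total price is $B\sum_{y\in H}y-\Pi$, stopping at the first rejection. If he rejects nothing, offer him $F+B2^A-X$ impressions for free.
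>
> In phases 2 and 4, a regular buyer's lot is *cut off* once he has rejected more than $D$ of its offers. An irregular buyer's lot is cut off once its revenue after $t$ offers is below $q_b(t-D)$. Unused rounds are left unsold.

It remains to specify the prices for a leader $b$. Call a score vector *consistent* if it agrees with the cells found during the bidding. Let $\underline P$ and $U_0$ be the minimum and maximum of $P_b$ over consistent vectors. For $i\ge1$, let $U_i$ be the maximum over those consistent vectors that also agree with the rivals' level-$i$ cells. The audit reveals $U_1,\dots,U_A$. Set
$$p'=\frac{2U_0-\underline P}{\sigma_b},\qquad p''=\frac1{\sigma_b}\Big(\underline P-2\sum_{i=1}^A\frac{U_{i-1}-U_i}{w_i}\Big).\tag{5}$$

**Theorem 1.** *Let $k$ be admissible. In Audited Bisection, the aggressive strategy is $\epsilon$-dominant with*
$$\epsilon T=O\Big(\frac{nk\log^8T}T+\frac{k^2\log^5T}T\Big).$$
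*For a buyer with $\mu_b\ge T^{-1/2}$, the second term can be dropped. Under the aggressive profile, the regret is $O\big((n+\log^2T)\,T/k\big)$.*

Taking the largest admissible $k\le T^{1-\alpha}$ gives the following.

**Corollary 1.** *For every $\alpha\in[2/3,1)$, regret $\widetilde O(T^\alpha)$ is attained while the total gain from deviating is $\widetilde O(T^{1-2\alpha})$. The gain is $\widetilde O(T^{-\alpha})$ for buyers with mean at least $T^{-1/2}$. In particular, regret $\widetilde O(T^{2/3})$ is attained at an $\widetilde O(T^{-4/3})$-equilibrium on every instance.*

### 3.4 Properties of the algorithm

The lemmas in this subsection hold however the buyers behave.

**Lemma 2.** *The algorithm knows each $C_j$ when it needs it. All shares are constant over consistent vectors, and so is $P_{b,j}$ unless $C_j=\{b\}$. On consistent vectors, $P_{b,j}$ does not depend on $z_b$, and $P_{b,j}\le q_bs_{b,j}$.*

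*Proof.* Level $0$ determines $C_1$. Suppose $|C_j|\ge2$. Non-members lie in strictly lower cells than members at level $j-1$, and hence at all finer levels. So $C_{j+1}\subseteq C_j$, and the members' level-$j$ cells determine both $C_{j+1}$ and the shares in part $j$. If $C_j=\{b\}$, a gap of at least two cells persists at finer levels, so all later sets equal $\{b\}$.

Thus all shares are determined. Since $s_{b,j}$ has no jump at a consistent score above $q_b$, the last sentence of the lemma follows. Finally, $P_{b,j}=0$ if $b\notin C_j$, and Lemma 1(b) determines $P_{b,j}$ if $b\in C_j$ and $|C_j|\ge2$. □

So only the leader's payment is uncertain after the bidding. The next lemma shows that (5) charges it exactly in expectation, using prices that the leader has shown he can afford.

**Lemma 3.** *Let $b$ be the leader and fix a consistent vector $z$. Suppose that the rivals' audit results agree with $z$. With $\bar p=P_b(z)/\sigma_b$,*
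$$0\le p''\le\bar p\le p'\le q_b\qquad\text{and}\qquad Np'+\mathbb E_A[N_Ap'']=2N\bar p.$$

*Proof.* We have $U_0\ge\dots\ge U_L=P_b(z)\ge\underline P$, so $p''\le\bar p\le p'$. By the definition of $w_i$,
$$\sigma_b\mathbb E_A[N_Ap'']=N\big(\underline P-2(U_0-U_L)\big),$$
which gives the identity.

*The price $p''$ is nonnegative.* Take two consistent vectors in which the rivals have the same level-$i$ cells. The payments $P_{b,j}$ agree for $j\le i$. The two values of $\theta_b$ are within a factor $e^{\delta_i}$. By Lemma 1(c), the payments for $j>i$ are therefore within a factor $e^{5\delta_i}$. Hence $U_0\le2\underline P$, and
$$U_{i-1}-U_i\le5\delta_{i-1}U_{i-1}\le10\delta_{i-1}\underline P.$$
By (4), the amount subtracted from $\underline P$ in (5) is at most $2\sum_{i=1}^L10\delta_{i-1}2^{i+1}\underline P=80L\delta\underline P=\underline P$.

*The price $p'$ is at most $q_b$.* Let $P_j^{\max}$ and $P_j^{\min}$ be the extremes of $P_{b,j}$ over consistent vectors. We claim that
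$$2P_j^{\max}-P_j^{\min}\le q_b(s_{b,j}+8\delta_{j-1}).\tag{6}$$
If $P_{b,j}$ is constant, this follows from Lemma 2. Otherwise some rival has a positive score and $j\ge m$, where $m$ is the first index with $C_m=\{b\}$.

Put $d=\delta_{m-1}$. The bidding has located $\theta_b$ in a cell $[a,ae^d)$. It has located $b$ at least two cells higher, so $q_b\ge ae^{2d}$. Here $s_{b,j}=1$, and Lemma 1(c) gives
$$2P_j^{\max}-P_j^{\min}\le2ae^d(1+3\delta_{j-1})-a(1-2\delta_{j-1})\le a(2e^d-1)+8\delta_{j-1}q_b.$$
Since $2e^d-1\le e^{2d}$, this proves (6). Summing with weights $\lambda_j$ and using (3) yields $2U_0-\underline P\le q_b\sigma_b$. □

**Lemma 4.** *All lot sizes are nonnegative, and the algorithm makes at most $T$ offers. Every lot offered to a regular buyer has its price in $[0,\ell_b]$. Each buyer receives at most $B2^A$ offers in the audit.*

*Proof.* A buyer tested at level $j\ge1$ of the bidding has $s_{b,j}\ge\kappa$. By (4), the test is shorter than $N\lambda_js_{b,j}$, so the lots of irregular buyers have nonnegative size. The audit makes at most $\sum_{j\le A}2kh2^j\le B2^A$ offers per buyer.

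Lemmas 2 and 3 cover the prices in phases 2 and 4. In the settlement, $X\le Mh\le B/4$ and $\Pi\le X\ell_b$. If $\ell_b>0$, then $H$ contains a point of size at least $\ell_b/2$, so the price lies in $[0,\ell_b]$. If $\ell_b=0$, the lot is empty and $\Pi=0$.

The shares $s_b$ account for at most $N+N_A$ offers, including the irregular buyers' bidding tests at levels $j\ge1$. Beyond these, each buyer receives:

- at most $43T/k$ offers from the other bidding tests, the extra share $1/k$, and $F$;
- at most $(57L^2+2)B2^A\le2^AT/(10nk)$ offers from the audit and the rest of the settlement.

Since $N+N_A\le T-50nT/k-2^AT/(10k)$, the total is at most $T$. □

**Lemma 5.** *Suppose an irregular buyer receives $t$ offers in the bidding and the sale together. Then $t\le s_b(N+N_A)+5T/k$, and he pays at least $q_b(t-5T/k)^+$ on these offers.*

*Proof.* Level $0$ uses at most $2Mkh\le T/k$ offers, which gives the first claim.

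Every bidding test with $u$ offers collects at least $q_b(u-4kh)$. This is trivial if $u\le4kh$, which covers level $0$. At level $j\ge1$, the tested point satisfies $y\ge q_b(1-\delta_j)$. The stopping rule guarantees revenue at least $y(u-h-k(h+1))\ge y(u-3kh)$, and $\delta_ju\le kh$.

A lot with $u$ offers collects at least $q_b(u-D-1)$. Summing and using $4Mkh+D+1\le5T/k$ proves the second claim. □

### 3.5 Splitting the probability space

In this subsection and the next, every buyer is myopic or aggressive. Give a separate independent sequence of values to each potential step 1, run and lot. Together with $\xi$, these sequences define all scores $z_b$, whether or not the searches are completed. The scores are independent of $A$.

As in [14], we isolate a good event. Let Nice be the event that the deviation in (1) is at most $\sqrt{\Lambda/t}$, for both acceptances and rejections, on every prefix of every sequence used by a full search or a lot. There are at most $n(M(k+1)+4)\le T$ sequences, and the price for each is fixed before it is read. Hence Nice fails with probability at most $4/T^2$.

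Let $r(p)$ be the expected revenue from offering $p$ to a given buyer. On Nice, the first $t$ offers of a sequence at price $p$ have average revenue $\hat r$ with $|\sqrt{\hat r}-\sqrt{r(p)}|\le\sqrt{\Lambda/t}$. Therefore
$$t\hat r\ge r_0t-2\sqrt{r_0\Lambda t}\qquad\text{for all }0\le r_0\le r(p).\tag{7}$$

**Lemma 6.** *On Nice, no lot is cut off.*

*Proof.* A pass at $y$ in step 1 implies that $y$ is rejected with probability at most $\Lambda/h=1/(2k)$. The same then holds for lower prices, and price zero is always accepted. So a regular buyer rejects at most $(\sqrt{T/(2k)}+\sqrt\Lambda)^2\le D$ offers of a lot.

A pass at $y$ in step 2 implies that its certificate has $r(p)\ge y$, because $\eta_j=\sqrt{\Lambda/(h2^j)}$. Thus an irregular buyer's certificate, from either step, has $r(p)\ge q_b(1-1/k)$. Since $q_b\ge1/k$, (7) shows that his first $t$ offers yield at least
$$q_b\big(t-T/k-2\sqrt{k\Lambda T}\big)\ge q_b(t-D).\qquad\square$$

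The early tests are coarse, and their mistakes are never corrected. The random shift makes this harmless.

**Lemma 7.** *For every buyer, $\mathbb E[(\bar\rho_b-z_b)^+]=O(L^2/k)$.*

*Proof.* Let $y^*\le z_b+2/k$ be the successor of $z_b$ in $G_L$. In the full search, the buyer fails a level-$j$ test at $y^*\in G_j$ for some $j$. For an aggressive buyer this means $y^*>\mu_b$, and we are done.

For a myopic buyer, put $\rho=\bar\rho_b-2/k$. We may assume $\rho\ge16/k$. We claim that, on Nice, he passes every level-$j$ test with $\sqrt y+2\eta_j\le\sqrt\rho$.

His optimal price and its acceptance probability are both at least $\bar\rho_b$, which exceeds $y$ and $1/(2k)$. So he does not reject all of step 1. If step 2 is reached, round his optimal price down to a multiple $p$ of $1/k$. Then $r=r(p)\ge\rho+1/k\ge y+1/k$. By (7) and the AM–GM inequality, the run at $p$ has revenue after $t$ offers at least
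$$rt-2\sqrt{r\Lambda t}\ge yt-\frac{r\Lambda}{r-y}\ge yt-(1+yk)\Lambda\ge y(t-h).$$
The run is therefore completed, with $\sqrt{\hat r}\ge\sqrt\rho-\eta_j\ge\sqrt y+\eta_j$. This proves the claim.

On Nice we thus have $\sqrt{y^*}>\sqrt\rho-2\eta_j$. This implies $y^*>\rho/4$ and $\rho-y^*<4\eta_j\sqrt\rho$. Summing over all levels and all grid points with these two properties, (2) gives
$$\mathbb E\big[(\rho-y^*)^+\mathbf 1\{\text{Nice}\}\big]\le\sum_{j=0}^L\frac4{\rho\delta_j}\cdot\frac{(4\eta_j\sqrt\rho)^2}2=\frac{16(L+1)}{k\delta}.$$
The complement of Nice contributes at most $4/T^2$. □

### 3.6 Proof of Regret in Theorem 1

Given $z$, the full price of a regular buyer's lots in phases 2 and 4 has expectation $2NP_b(z)$ over $A$. For the leader, this is Lemma 3. On Nice, Lemma 6 shows that he pays all but at most $2D$ of that price.

On Nice, an irregular buyer receives at least $s_b(N+N_A)$ offers in the bidding and the sale. By Lemmas 2 and 5, he pays at least $(N+N_A)P_b(z)-5T/k$. The expected revenue is therefore at least
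$$2N\,\mathbb E\sum_bP_b(z)-O(nT/k).$$

Let $z_{(2)}$ be the second largest score. Every $\theta_b$ is at least $z_{(2)}$, and the shares in each part sum to one unless all scores vanish. Lemma 1(c) and (3) give $\sum_bP_b(z)\ge z_{(2)}-1/k$. Lemma 7, applied to the two best buyers, gives $\mathbb E z_{(2)}\ge\bar\rho_{(2)}-O(L^2/k)$. Finally, $\mathbb E2^A\le L+1$, so $2N\ge T-O((n+L)T/k)$. The regret is $O((n+L^2)T/k)$. □

### 3.7 Proof of $\epsilon$-dominance in Theorem 1

Fix a strategic buyer $b$ and private strategies for his rivals. We drop the subscript $b$. We assume $\mu>0$, since otherwise no strategy earns more than zero. We may also assume that he takes the free impressions that end the settlement.

Fix $\xi$ and each rival's randomness and sequence of values, indexed by the offers that rival receives. Define $z_c$ as the score rival $c$ would obtain if his search were run to the end with no other offers. Because strategies are private, $z_{-b}$ depends neither on $b$'s behavior nor on $A$, and the bidding agrees with it.

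If $b$ is the leader, no rival receives a lot before the audit ends. The audit then also agrees with $z_{-b}$, and Lemma 3 applies. If $b$ is not the leader, the rivals' audit results do not affect the offers he receives.

The jumps $K_y$ are determined by $z_{-b}$. Define
$$V=2N\Big(\frac\mu k+\sum_{y\in G_L}K_y(\mu-y)^+\Big),\qquad S=B\sum_{y\in G_A}(\mu-y)^+,$$
$$W=V+S+(F+B2^A)\mu.$$
None of these depends on $b$'s strategy.

Say that $x$ *misplaces* $y$ if exactly one of $y\le x$ and $y\le\mu$ holds. With $\ell$ taken after the audit, let
$$\Delta=2N\sum_{\substack{y\in G_L\\ q\text{ misplaces }y}}K_y|\mu-y|,\qquad\Delta'=B\sum_{\substack{y\in G_A\\ \ell\text{ misplaces }y}}|\mu-y|.$$
Writing $\bar p=P/\sigma$, the definitions give
$$2N\sigma(\mu-\bar p)=V-\Delta,\qquad B\sum_{y\in G_A,\ y\le\ell}(\mu-y)=S-\Delta'.\tag{8}$$

**Lemma 8.** *The aggressive strategy has expected total utility $\mathbb EW$.*

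*Proof.* An aggressive buyer is regular and has $\ell\le\mu$, so he accepts every lot by Lemma 4. His decisions ignore his realized values, so each impression he buys is worth $\mu$ in expectation.

His score is $\mu$ rounded down to $G_L\cup\{0\}$. By Lemma 2, there is no jump in $(q,\mu]$, so $\Delta=0$. His search reaches level $A$, so $\Delta'=0$. By Lemma 3 and (8), phases 2 and 4 give him $V$ in expectation. The tests and the settlement together give him $S+(F+B2^A)\mu$. □

Now fix an arbitrary strategy for $b$. We distinguish two ways of departing from aggressive play.

- An *offence* is an answer in step 1 of a test that differs from the first answer in that test, or a rejection in a lot. Let $\tau$ be the round of the first offence. The play is *clean* if there is none, in which case $\tau=\infty$.
- A *lie* is a non-aggressive answer, before $\tau$, to the first offer of a test.

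An offer is *credited* if it is accepted before $\tau$, or made in round $\tau$ or later. Let $\Phi$ be $\mu$ times the number of credited offers, minus his total payment. We first bound his true utility in terms of $\Phi$, and then bound $\Phi$.

Draw in advance the values $u_1,\dots,u_M$ that he will have at the first offers of his successive tests. Put $Z=\sum_i|u_i-\mu|$. Then $Z$ is independent of $(\xi,A)$, and
$$Z\le M,\qquad\mathbb EZ\le2M\mu,\qquad\mathbb EZ^2\le M^2\mu.\tag{9}$$
Let $v^*$ be his value in round $\tau$ if the first offence occurs in a test, and $0$ otherwise. There are at most $Mh$ step-1 offers, so $\mathbb Ev^*\le Mh\mu$.

**Lemma 9.** *His expected total utility is at most $\mathbb E[\Phi+Z\mathbf 1\{\text{he lies}\}+v^*]$.*

*Proof.* For a round $t$ in which he receives an offer, let $v_t$ be his value and $a_t\in\{0,1\}$ his answer. For $t\le\tau$, define $c_t$ as follows. At the first offer of a test it is the aggressive answer, at later step-1 offers it is his first answer in that test, and at all other offers it is $1$. For $t>\tau$, let $c_t=1$.

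Each $c_t$ is determined before $v_t$ is seen, so $\mathbb E\sum c_tv_t=\mu\,\mathbb E\sum c_t$. On every path,
$$\sum_ta_tv_t\le\sum_tc_tv_t+\mu\sum_{\text{lies}}(a_t-c_t)+\sum_{\text{lies}}(a_t-c_t)(v_t-\mu)+v^*.$$
The third term is at most $Z\mathbf 1\{\text{he lies}\}$. Also, $\sum_tc_t+\sum_{\text{lies}}(a_t-c_t)$ is at most the number of credited offers. Taking expectations and subtracting the payments proves the lemma. □

**Lemma 10.** $\mathbb E\Phi\le\mathbb E\big[W-(\Delta/2+\Delta')\mathbf 1\{\text{clean}\}-(F\mu/2)\mathbf 1\{\text{not clean}\}\big]$.

*Proof.* Condition on the history at the end of the bidding, which is independent of $A$.

**Case 1: he is irregular.** The play is not clean, and there is no settlement. Lemmas 4 and 5 give
$$\Phi\le s(N+N_A)(\mu-q)^++(5T/k+B2^A)\mu.$$
Since $P\le qs$, the first term has expectation at most $2N(s\mu-P)^+\le V$. As $5T/k\le F/2$, the bound follows.

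**Case 2: he is regular.** Write $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ comes from phases 2 and 4, and $\Phi_2$ comes from the tests and the settlement.

If the play is clean, (8) gives $\Phi_2=S-\Delta'+(F+B2^A)\mu$. If the first offence precedes the settlement, then $\Phi_2\le(Mh+B2^A)\mu$. If it occurs in the settlement, he has paid $\Pi$ in the tests and bought part of a lot whose full surplus is $S-\Delta'+\Pi$. Then $\Phi_2\le S+(Mh+1)\mu$. So every play that is not clean satisfies
$$\Phi_2\le S+(Mh+1+B2^A)\mu.\tag{10}$$

Let $\Psi$ be the sum of $\mu-p$ over the offers he accepts in phases 2 and 4. By the cut-off rule,
$$\Phi_1\le\Psi+2(D+1)\mu\mathbf 1\{\text{not clean}\}.$$
We claim that
$$\mathbb E\Psi\le\mathbb E\big[V-(\Delta/2)\mathbf 1\{\text{clean}\}+D\mu\mathbf 1\{\text{not clean}\}\big].\tag{11}$$
Together with the preceding bounds this proves the lemma, because $3D+Mh+3\le F/2$.

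*Suppose he is not the leader.* If $\mu\ge\bar p$, then $\Psi\le\sigma(N+N_A)(\mu-\bar p)$, which has expectation $V-\Delta$. If $\mu<\bar p$, then always $\Psi\le0\le V$, and on clean plays $\Psi\le\sigma N(\mu-\bar p)=(V-\Delta)/2$. In both cases (11) holds.

*Suppose he is the leader.* Let
$$g=\mathbb E_A[N_A(\mu-p'')^+]/N\in[0,\mu],\qquad f=\mu-p'+g.$$
If $\mu\ge\bar p$, Lemma 3 gives $p''\le\mu$ and $f=2(\mu-\bar p)$. If $\mu<\bar p$, it gives $g\le\mathbb E_A[N_A(\bar p-p'')]/N=p'-\bar p$, so $f\le\mu-\bar p$. By (8), in both cases $\sigma Nf\le V-\Delta/2$.

Condition further on the deposit phase, which ends before $A$ is drawn. Say he accepts $x$ of its offers.

- If $x=\sigma N$, then $\mathbb E\Psi\le\sigma Nf\le V-\Delta/2$.
- If $x<\sigma N$ and the lot was not cut off, then $x\ge\sigma N-D$. Hence $\mathbb E\Psi\le xf+Dg\le V+D\mu$.
- If the lot was cut off, then $\Psi=x(\mu-p')\le xf\le V$.

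In the last two cases the play is not clean. This proves (11). □

*Proof of $\epsilon$-dominance in Theorem 1.* By Lemmas 8–10, the gain from deviating is at most
$$\mathbb E\big[(Z-\Delta/2-\Delta')^+\mathbf 1\{\text{clean, he lies}\}\big]+\mathbb E\big[(Z+v^*-F\mu/2)^+\big].\tag{12}$$

Consider a clean play with a lie in a level-$j$ test at $y$. The lie decides the test, so $\ell$ misplaces $y$ from then on. If the test belongs to the bidding and $j\ge1$, then Lemma 1(b) and (4) give $\Delta/2\ge B2^j|\mu-y|$. Otherwise $j\le A$, so $y\in G_A$ and $\Delta'\ge B|\mu-y|$. The first term of (12) is therefore at most
$$\mathbb E\sum_{j=0}^L\sum_{y\in G_j}\Big[(Z-B2^j|\mu-y|)^++\mathbf 1\{A\ge j\}(Z-B|\mu-y|)^+\Big].\tag{13}$$

Let $K\ge B$. A point $y$ with $1/k\le y<\mu/2$ has $K|\mu-y|\ge B/k\ge Z$, and so contributes nothing. By (2) and (9),
$$\mathbb E\sum_{y\in G_j}(Z-K|\mu-y|)^+\le\frac2{\mu\delta_j}\cdot\frac{\mathbb EZ^2}K\le\frac{2M^2}{K\delta_j}.$$
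Since $\Pr[A\ge j]=2^{-j}$, expression (13) is at most $4(L+1)M^2/(B\delta)=O(nkL^8/T)$.

If $\mu\ge Mk/T$, then $F\mu/2\ge M+1$ and the second term of (12) vanishes. This covers $\mu\ge T^{-1/2}$, because $Mk\le\sqrt T$. If $\mu<Mk/T$, that term is at most
$$\mathbb E[Z+v^*]\le(2+h)M\mu=O(k^2\log^5T/T).\qquad\square$$

## 4 Matching Lower Bounds

The first part of the next theorem adapts Kleinberg and Leighton [11], and we prove it in Appendix A for completeness. The second part shows that the remaining gain from deviating cannot be avoided.

**Theorem 2.** *For every algorithm, possibly randomized:*

*(a) There is an instance with only myopic buyers on which the regret is $\Omega(T^{2/3})$.*

*(b) Let $1\le R\le T/8$. Suppose that on every instance whose strategic means lie in $[1/2,3/4]$, the aggressive profile has regret at most $R$ and is an $\epsilon$-equilibrium. Then $\epsilon T\ge1/(240R)$.*

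*Proof of (b).* Let $w=2R/T$ and $J=(\frac12,\frac12+w]$. Buyers 1 and 2 are strategic, with Bernoulli values and means in $[\frac12,\frac12+w]$. Any other buyers are myopic with value zero.

Suppose both means equal $\frac12+w$. The revenue is always at most $T(\frac12+w)$. It is at most $T/2$ unless buyer 1 or 2 is offered a price in $J$. The regret bound forces such an offer to occur with probability at least $1/2$.

Until that offer, the answers do not depend on the means. So when both means are $\frac12$, one of the two buyers, say buyer 1, is offered a price in $J$ with probability at least $1/4$. Fix $\mu_2=\frac12$. The law of the first price in $J$ offered to buyer 1 does not depend on $\mu_1$.

Divide $J$ into $\lceil4R\rceil$ intervals of equal length $\eta\le1/(2T)$. For one of them, $(a,a+\eta]$, the event $E$ that this first price lies in it has probability $\pi\ge1/(20R)$.

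Compare two continuations for buyer 1, starting with that offer: accepting all prices up to $a+\eta$, and accepting all prices up to $a$. Only the first accepts the offer itself. Let $x$ be the difference, first minus second, in the expected number of purchases made on the event $E$. Let $c$ be the corresponding difference in payments. Then $x\le\pi T$.

A buyer with mean $a$ can switch to the first continuation when $E$ occurs and his current value is $1$. A buyer with mean $a+\eta$ can switch to the second when $E$ occurs and his current value is $0$. Both continuations ignore realized values, so the equilibrium condition gives
$$a\big[ax-c+\pi(1-a)\big]\le\epsilon T,$$
$$(1-a-\eta)\big[c-(a+\eta)x+\pi(a+\eta)\big]\le\epsilon T.$$
The leading factors are at least $1/2$ and $1/4$. Adding the two brackets yields $\pi(1+\eta)-\eta x\le6\epsilon T$. Since $\eta x\le\pi/2$, we obtain $\epsilon T\ge\pi/12\ge1/(240R)$. □

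For $\alpha<1$, call $(\alpha,\beta)$ *attainable* if some algorithm has regret $\widetilde O(T^\alpha)$ at an $\widetilde O(T^{\beta-1})$-equilibrium on every instance. Corollary 1 and Theorem 2 answer the question of [14].

**Corollary 2.** *Let $\alpha<1$.*

1. *For $\beta\ge-1/3$, the pair $(\alpha,\beta)$ is attainable if and only if $\alpha\ge2/3$.*
2. *On instances whose strategic means are at least $T^{-1/2}$, and for any real $\beta$, the pair is attainable with the aggressive profile if and only if $\alpha\ge2/3$ and $\alpha+\beta\ge0$.*

## 5 Discussion and Future Directions

Against the second-best benchmark, strategic buyers cost the seller nothing in the exponent of the regret, even if the total gain from deviating is required to vanish. Three questions remain open.

**Very small means.** For buyers with mean below $Mk/T$, we bound the total gain by $\widetilde O(T/R^2)$ at regret $R$, while the lower bound is $\Omega(1/R)$. Free impressions are worth too little to discipline these buyers, and we do not know the right rate for them.

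**Better-informed rivals.** Our equilibrium guarantee needs no restriction on what buyers observe about the past. Our dominance guarantee assumes that rivals do not see the round counter, an assumption that the fixed exploration schedule of the histogram algorithm in [14] avoids. It would be interesting to remove it at regret $\widetilde O(T^{2/3})$.

**Many buyers.** We have optimized only the dependence on $T$. With the largest admissible $k$, our regret bound grows like $n^{4/3}$, which is worse than that of the Second UCB Auction.

## References

[1] S. Agrawal, E. Balkanski, V. Mirrokni, and B. Sivan. 2019. Dynamic First Price Auctions Robust to Heterogeneous Buyers. arXiv:1906.03286.

[2] S. Agrawal, C. Daskalakis, V. Mirrokni, and B. Sivan. 2018. Robust Repeated Auctions under Heterogeneous Buyer Behavior. arXiv:1803.00494.

[3] K. Amin, A. Rostamizadeh, and U. Syed. 2013. Learning Prices for Repeated Auctions with Strategic Buyers. In *NIPS*. 1169–1177.

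[4] M. Babaioff, R. Kleinberg, and A. Slivkins. 2010. Truthful Mechanisms with Implicit Payment Computation. In *ACM EC*.

[5] A. Ben Yahmed, C. Calauzènes, and V. Perchet. 2025. Strategic Multi-Armed Bandit Problems Under Debt-Free Reporting. arXiv:2501.16018.

[6] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. 2019. Multi-armed Bandit Problems with Strategic Arms. In *COLT*. arXiv:1706.09060.

[7] Y. Chen, S. Feng, and S. Zhao. 2026. Contextual Procurement Auctions with Bandit Learning. arXiv:2607.05813.

[8] A. Drutsa. 2019. Reserve Pricing in Repeated Second-Price Auctions with Strategic Bidders. arXiv:1906.09331.

[9] S. A. Esmaeili, S. Shin, and A. Slivkins. 2023. Robust and Performance Incentivizing Algorithms for Multi-Armed Bandits with Strategic Agents. arXiv:2312.07929.

[10] E. Grigorieva, P. J.-J. Herings, R. Müller, and D. Vermeulen. 2007. The Private Value Single Item Bisection Auction. *Economic Theory* 30, 1, 107–118.

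[11] R. Kleinberg and T. Leighton. 2003. The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. In *FOCS*. 594–605.

[12] V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. 2016. Dynamic Auctions with Bank Accounts. In *IJCAI*.

[13] R. B. Myerson. 1981. Optimal Auction Design. *Mathematics of Operations Research* 6, 1, 58–73.

[14] H. Nazerzadeh, R. Paes Leme, A. Rostamizadeh, and U. Syed. 2016. Where to Sell: Simulating Auctions From Learning Algorithms. In *ACM EC*. 597–598. Full version dated June 1, 2016.

[15] C.-H. Rhee and P. W. Glynn. 2015. Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research* 63, 5, 1026–1043.
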